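# Platform Assignment with Integer Data: Almost-Linear Time and Equivalence to Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the platform assignment problem of delay management, $n$ trains with fixed leave times must be given enter times and placed on $P$ interchangeable platform tracks so that the weighted delay is minimal. Dollevoet, Huisman, Schmidt and Schöbel solved it by a totally unimodular linear program, which can have $\Theta(n^2)$ variables. We consider instances whose times and weights are integers between $0$ and $U$, and solve them exactly and deterministically with $n^{1+o(1)}\log U$ arithmetic operations, for every $P$. The algorithm makes $O(\log(nU))$ computations of $P$ arc-disjoint paths of minimum total length, each in an acyclic network with $O(n\log^3 n)$ arcs. We also give a reduction in the opposite direction. For polynomially bounded integer data, the two problems therefore have the same complexity up to polylogarithmic factors. Finally, we construct an exact linear program of size $O(n\log^2 n\log^2 U)$.

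**Keywords:** Delay management, platform assignment, minimum cost flow, Monge matrices, linear programming

## 1 Introduction and Motivation

A delayed train often loses further time in front of a station because its platform track is occupied. Dollevoet et al. (2012) therefore alternate between computing a disposition timetable and reassigning the platforms in each station. The second step is the *platform assignment problem* (PA). Every train keeps its leave time, but it may enter earlier than currently scheduled if a track is free. Their main theoretical result (Lemma 4 and Corollary 1 of that report) is that (PA) can be solved by linear programming. The present paper asks how much time the problem really needs.

A small example shows why priority rules do not suffice. Two tracks become free at minutes 10 and 14. A regional train with 100 passengers could enter at minute 10, and an intercity train could enter at minute 13. Both stay until minute 20.

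- If the intercity train gets the first track, the regional train waits four minutes. This costs 400 passenger minutes.
- If the regional train gets the first track, the intercity train waits one minute. This is better if it carries 300 passengers and worse if it carries 500.

Thus neither the fuller train nor the earlier train should always go first. The known formulation deals with this by having a variable for every candidate enter time of every train. There can be $\Theta(n^2)$ candidates, although the input consists of $O(n)$ numbers.

We show that the candidates need not be listed. Throughout, times and weights are integers in $[0,U]$ and, as in (PA), changing a platform carries no penalty. The results are phrased in terms of the following *disjoint paths problem*.

**(DP)** *Given an acyclic network with $m$ arcs and integer lengths that contains $F\ge1$ arc-disjoint paths from a source to a sink, find $F$ such paths of minimum total length.*

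We make three contributions. First, we reduce (PA) to $O(\log(nU))$ instances of (DP) with $O(n\log^3 n)$ arcs and $F=P$ (Theorem 1). This gives a deterministic running time of $n^{1+o(1)}\log U$. The method extends to nondecreasing piecewise linear delay costs and to the weighted tardiness of unit-time jobs. Second, we reduce (DP) to a single instance of (PA) with at most $2m$ trains and $F+1$ platforms (Theorem 2). For polynomially bounded data, our reduction is thus optimal up to polylogarithmic factors. Third, we give an exact linear program for (PA) of size $O(n\log^2 n\log^2U)$ (Theorem 3). All results are worst-case bounds, and we report no experiments.

Section 2 discusses earlier work, and Section 3 formulates (PA) as a matching problem. The two reductions are given in Sections 4 and 5, and the linear program in Section 6. Section 7 closes with limitations and open questions.

## 2 Literature Review

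The platform assignment step goes back to Dollevoet et al. (2011, 2012). The journal version (Dollevoet et al., 2015) solves it by a minimum cost flow model. Minimum cost flows can now be computed in almost-linear time (Chen et al., 2022), even deterministically (van den Brand et al., 2023). A recent preprint (arXiv:2612.21496) announces a randomized near-linear algorithm. However, a network with an arc for each candidate enter time, or for each possible pair of consecutive trains, may have $\Theta(n^2)$ arcs. On such a network even these algorithms need quadratic time.

Closely related assignment problems arise when identical jobs are scheduled. Ibaraki et al. (1976) and Dessouky et al. (1990) minimize objectives such as weighted tardiness in $O(n^3)$ time by assigning jobs to time slots. Describing sequences of trips by a matching is due to Dantzig and Fulkerson (1954). Our Lemma 1 is of this kind.

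Matching algorithms for implicitly given costs provide a stronger benchmark. Let $\Phi(n)$ be the operation time of a dynamic weighted nearest neighbor structure, and let $\tilde O$ hide polylogarithmic factors. Sharathkumar and Agarwal (2012) implement the scaling algorithm of Gabow and Tarjan (1989) in $\tilde O(n^{3/2}\Phi(n))$ time for polynomially bounded integer costs. Raghvendra et al. (2025) solve the offline $k$-server problem, in which servers play the role of platforms, in $\tilde O(nk\Phi(n))$ time. These papers do not treat (PA). Transferred to it with a polylogarithmic $\Phi$, the two bounds would give $\tilde O(\min\{nP,n^{3/2}\})$. Our bound has exponent $1+o(1)$ regardless of $P$. In the opposite direction, Chrobak et al. (1991) reduce weighted matching to the server problem. They can choose an arbitrary metric, whereas a train in (PA) has only one weight and one time window.

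Our algorithm borrows several ideas. Fakcharoenphol and Rao (2006) split dense graphs into Monge blocks, and Aggarwal et al. (1987) exploit the monotone position of the minima in such blocks. Feder and Motwani (1995) replace complete bipartite subgraphs by stars. Repeatedly solving a rounded problem in the reduced costs is the principle of cost scaling. Crude approximations have been boosted to accurate solutions for transshipment (see Zuzic, 2021) and for minimum cost flow (Haeupler et al., 2026). What we add is that the reduced costs of (PA), for any feasible dual solution, can be approximated from below by a sparse network.

The linear program combines the northwest corner rule (Hoffman, 1963) with the merging networks of Batcher (1968). The linear relaxation of a comparator is taken from Goemans (2015).

## 3 A Matching Formulation

Train $j\in[n]=\{1,\dots,n\}$ has a wish time $w_j$, a latest enter time $h_j$, a leave time $b_j$ and a weight $c_j$, where $w_j\le h_j<b_j$. Dollevoet et al. (2012) write $h_{j'}$ for $b_j$.

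**(PA)** *Choose for every train $j$ an enter time $q_j\in[w_j,h_j]$ and one of $P$ platforms, such that the intervals $(q_j,b_j)$ of trains on the same platform are disjoint and $\sum_j c_jq_j$ is minimal.*

We subtract a constant and use the objective $\sum_jc_j(q_j-w_j)$, whose optimal value is denoted by $z^*$. We assume that $n,U\ge2$, that $P\le n$, and that $b_1\le\dots\le b_n$. We also assume that the instance is feasible. This is equivalent to the feasibility of $q=h$, which holds in the application and can be tested by sorting. An arithmetic operation on integers with $O(\log(nU))$ bits counts as one step. We write $x^+=\max\{x,0\}$.

### 3.1 Formulation with slots

A track becomes available at time zero or when a train leaves it. We call the first $n$ of these opportunities *slots*. Slot $k\in[n]$ has the time

$$s_k=\begin{cases}0&\text{if }k\le P,\\ b_{k-P}&\text{if }k>P.\end{cases}$$

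A pair $(j,k)$ of a train and a slot is *admissible* if $s_k\le h_j$. Its cost is then

$$\gamma_{jk}=c_j(s_k-w_j)^+\in[0,U^2].$$

Since $b_{k-P}\le h_j<b_j$ implies $k-P<j$, every admissible pair satisfies

$$k\le j+P-1. \tag{1}$$

A *matching* is a bijection $\kappa$ from the trains to the slots that uses only admissible pairs. We write $\gamma(\kappa)=\sum_j\gamma_{j\kappa(j)}$, and similarly for other costs.

**Lemma 1.** *A matching $\kappa$ can be turned into a solution of (PA) of value $\gamma(\kappa)$. A solution of (PA) of value $z$ can be turned into a matching of cost at most $z$. Both conversions take $O(n\log n)$ time.*

*Proof.* Given $\kappa$, put $q_j=\max\{w_j,s_{\kappa(j)}\}$. If $\kappa(j)\le P$, train $j$ is the first train on platform $\kappa(j)$. Otherwise it directly follows train $i=\kappa(j)-P$ on the platform of $i$. This is well defined because $i<j$ by (1). Every train has at most one successor, and $b_i\le q_j$ whenever $j$ follows $i$. Hence the solution is feasible, and its value is $\gamma(\kappa)$.

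Given a solution, order the trains by enter time and give slot $k$ to the $k$-th train, say $j$. We claim that $s_k\le q_j$. This is clear for $k\le P$. For $k>P$, at least $k$ trains enter no later than $q_j$, and at most $P$ of them leave after $q_j$. So at least $k-P$ trains have left by time $q_j$, which means $b_{k-P}\le q_j$. Thus $(j,k)$ is admissible and $\gamma_{jk}\le c_j(q_j-w_j)$. □

### 3.2 Decomposition into blocks

A *dyadic interval* is a subset of $[n]$ of the form $\{i2^f+1,\dots,(i+1)2^f\}$ with integers $i,f\ge0$. Every index lies in $O(\log n)$ dyadic intervals. Every interval of indices can be partitioned into $O(\log n)$ dyadic intervals in $O(\log n)$ time.

The admissible slots of train $j$ form two intervals: those with $s_k\le w_j$ and those with $w_j<s_k\le h_j$. We partition both into dyadic intervals. For a dyadic interval $B$, let $J_B$ be the set of trains in whose partition $B$ occurs. If $J_B$ is nonempty, we call $J_B\times B$ a *block*. The blocks partition the admissible pairs, and summing over all blocks gives

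$$\sum_B(|J_B|+|B|)=O(n\log n). \tag{2}$$

Within a block the costs have the form

$$\gamma_{jk}=a_j^Bs_k+e_j^B, \tag{3}$$

where $(a_j^B,e_j^B)$ is either $(0,0)$ or $(c_j,-c_jw_j)$. We order $J_B$ by nonincreasing $a_j^B$, breaking ties arbitrarily, and denote this order by $\prec$. The ordered blocks can be computed in $O(n\log^2n)$ time.

## 4 An Iterative Reduction to Disjoint Paths

We call $(u,v)\in\mathbb Z^n\times\mathbb Z^n$ a *dual solution* if the *reduced costs*

$$r_{jk}=\gamma_{jk}-u_j-v_k$$

are nonnegative for all admissible pairs. Its *gap* is

$$g=z^*-\sum_ju_j-\sum_kv_k=\min_\kappa r(\kappa)\ge0.$$

Each round of the algorithm rounds the reduced costs down so that they fit into a sparse network. It solves the rounded problem and uses the optimal dual variables to improve $(u,v)$. Because we round down, the reduced costs stay nonnegative. Because we lose only about a factor of two, the gap is roughly halved.

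We use two results from the literature.

- **Shortest paths.** In a directed graph with $m$ arcs, polynomially bounded integer lengths and no negative cycle, the distances from a given node can be computed deterministically in $m\log^{O(1)}m$ time (Haeupler et al., 2025; Li, 2025). The randomized version is due to Bernstein et al. (2022).
- **Minimum cost flows.** In a network with $m$ arcs and polynomially bounded integer demands, capacities and costs, an optimal integer flow can be computed deterministically in $m^{1+o(1)}$ time (van den Brand et al., 2023, Theorem 1.1).

### 4.1 Rounding the reduced costs

Fix a dual solution and a block $J_B\times B$. A row of the matrix $(r_{jk})$ may oscillate arbitrarily because of the terms $v_k$. We remove these terms by subtracting the column minima. For $j\in J_B$ and $k\in B$, define

$$\beta_k^B=\min_{i\in J_B}r_{ik},\qquad d_{jk}=r_{jk}-\beta_k^B.$$

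Both numbers are nonnegative integers.

**Lemma 2.** *For every $j\in J_B$, the interval $B$ splits into an initial part on which $d_{jk}$ is nonincreasing in $k$ and a final part on which it is nondecreasing. All values $\beta_k^B$ and all splitting points of the block can be found in $O((|J_B|+|B|)\log n)$ time.*

*Proof.* By (3), the difference $r_{ik}-r_{jk}$ equals $(a_i^B-a_j^B)s_k$ plus a term that does not depend on $k$. Hence

$$r_{ik}-r_{jk}\text{ is nondecreasing in }k\text{ whenever }i\preceq j. \tag{4}$$

Let $\mu(k)$ be the first train in the order $\prec$ that attains $\beta_k^B$. If $i\prec\mu(k)$, then $r_{ik}>r_{\mu(k)k}$. By (4), also $r_{ik'}>r_{\mu(k)k'}$ for all $k'>k$. So $\mu$ is nondecreasing, and $\{k\in B:\mu(k)\prec j\}$ is an initial part of $B$.

If $k<k'$ both lie in this part, then (4) for $\mu(k')\prec j$ gives

$$d_{jk}\ge r_{jk}-r_{\mu(k')k}\ge r_{jk'}-r_{\mu(k')k'}=d_{jk'}.$$

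If $k<k'$ both lie in the remaining part, then (4) for $j\preceq\mu(k)$ gives

$$d_{jk'}\ge r_{jk'}-r_{\mu(k)k'}\ge r_{jk}-r_{\mu(k)k}=d_{jk}.$$

To compute $\mu$, scan all trains for the middle slot $k$. Then recurse on the earlier slots with the trains up to $\mu(k)$, and on the later slots with the trains from $\mu(k)$ on. Each of the $O(\log n)$ levels takes $O(|J_B|+|B|)$ time. Each splitting point is found by binary search in $\mu$. □

Let $K$ be the smallest power of two greater than $8n$, and let $\Delta$ be a positive integer. For an integer $x\ge0$, let $\rho(x)$ be the largest element of $\{0,1,2,4,\dots,K\}$ that does not exceed $x/\Delta$. For a pair $(j,k)$ in the block $J_B\times B$, the *rounded cost* is

$$\ell_{jk}=\rho(\beta_k^B)+\rho(d_{jk}).$$

We always have $\Delta\rho(x)\le x$. Moreover, $\rho(x)=0$ implies $x\le\Delta-1$, and $0<\rho(x)<K$ implies $x<2\Delta\rho(x)$. Applying this to both terms, we obtain

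$$\Delta\ell_{jk}\le r_{jk}\qquad\text{for all admissible }(j,k), \tag{5}$$

$$r_{jk}\le2\Delta\ell_{jk}+2(\Delta-1)\qquad\text{if }\ell_{jk}<K. \tag{6}$$

We represent the rounded costs by a network $H$ whose nodes are the slots, the trains and additional *hubs*. Every arc leads from a slot to a hub or from a hub to a train. A path from a slot through a hub to a train is called a *route*.

**Lemma 3.** *In $O(n\log^3n)$ time one can construct such a network with $O(n\log^3n)$ arcs and integer lengths in $[0,K]$ that has the following property. If $(j,k)$ is admissible, there is exactly one route from $k$ to $j$, and its length is $\ell_{jk}$. Otherwise there is none.*

*Proof.* For every block $J_B\times B$ and every dyadic interval $I\subseteq B$, create a hub $(B,I)$. For each $k\in I$, add an arc of length $\rho(\beta_k^B)$ from $k$ to this hub. By (2), there are $O(n\log^2n)$ such arcs.

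Let $j\in J_B$. The function $\rho$ is monotone and takes $O(\log n)$ values. By Lemma 2, we can therefore partition $B$ into $O(\log n)$ intervals on which $\rho(d_{jk})$ is constant, using $O(\log n)$ binary searches. Partition these further into dyadic intervals. For each of the resulting $O(\log^2n)$ intervals $I$, add an arc from $(B,I)$ to $j$ whose length is the value of $\rho(d_{jk})$ on $I$. The bounds on size and time follow from (2).

An admissible pair $(j,k)$ lies in exactly one block, and $k$ lies in exactly one of the intervals chosen for $j$ in that block. This gives the unique route. Conversely, every route joins a pair from some block. □

### 4.2 Solving the rounded problem

We now extend $H$ so that each platform corresponds to one path.

**Lemma 4.** *With one call to (DP) and $n\log^{O(1)}n$ further time, one can find a matching $\kappa$ and integer vectors $u',v'$ with entries of absolute value $O(n^2)$ such that*

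$$u'_j+v'_k\le\ell_{jk}\ \text{ for all admissible }(j,k),\qquad \sum_ju'_j+\sum_kv'_k=\ell(\kappa). \tag{7}$$

*The instance of (DP) has $O(n\log^3n)$ arcs, lengths of absolute value $O(n^2)$, and $F=P$.*

*Proof.* Add to $H$ a source with arcs to the slots $1,\dots,P$, and a sink with arcs from the trains $n-P+1,\dots,n$. These arcs have length zero. For each $j\le n-P$, add a *linking arc* of length $-\Lambda$ from train $j$ to slot $j+P$, where $\Lambda=2nK+1$.

Give slot $k$ the position $3k$, hub $(B,I)$ the position $3\max I+1$, and train $j$ the position $3(j+P)-1$. By (1), the position increases along every arc between these nodes. So the network is acyclic.

The routes of a matching $\kappa$ are arc-disjoint. Together with all added arcs, they form a 0/1 flow of value $P$. As the network is acyclic, this flow consists of $P$ arc-disjoint paths. Their total length is $\ell(\kappa)-\Lambda(n-P)$. Since $\ell(\kappa)\le 2nK<\Lambda$, they are shorter than any family of paths that misses a linking arc.

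An optimal solution of (DP) therefore uses all linking arcs, as well as all $P$ source arcs and all $P$ sink arcs. Every slot has one incoming arc and every train has one outgoing arc. So the solution visits each slot and each train exactly once. Its routes form a matching $\kappa$, and this matching minimizes $\ell$.

To obtain $u'$ and $v'$, consider the uncapacitated flow problem in $H$ in which every slot supplies one unit and every train demands one unit. Every integer solution decomposes into the routes of a matching, so the flow of $\kappa$ is a cheapest integer solution. Its residual graph consists of all arcs of $H$ and the reversals of the $2n$ used arcs, with negated lengths. This graph has no negative cycle, since sending one unit around such a cycle would give a cheaper integer solution.

Add a root with an arc of length zero to every node, and compute the distances $\pi$ from the root. They are integers in $[-2nK,0]$. Along any arc of $H$, the value of $\pi$ increases by at most the length of the arc, with equality on the used arcs. Setting $u'_j=\pi(j)$ for trains and $v'_k=-\pi(k)$ for slots gives (7). □

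### 4.3 The algorithm

A *round* with parameter $\Delta$ applies Lemmas 3 and 4 and then replaces $(u,v)$ by $(u+\Delta u',v+\Delta v')$. The algorithm is as follows.

1. Set $u=v=0$, and let $\Delta$ be the smallest power of two with $\Delta\ge U^2$.
2. While $\Delta>1$, perform two rounds and then halve $\Delta$.
3. With $\Delta=1$, perform rounds until one of them finds a matching $\kappa$ with $\ell(\kappa)=0$.
4. Convert $\kappa$ into a platform assignment by Lemma 1.

**Lemma 5.** *Suppose that a round starts from a dual solution with gap $g\le8n\Delta$ and finds the matching $\kappa$. Then it produces a dual solution with gap*

$$g'=g-\Delta\ell(\kappa)\le g/2+n(\Delta-1).$$

*If $\Delta=1$ and $\ell(\kappa)=0$, then $\kappa$ minimizes $\gamma$.*

*Proof.* By (7) and (5), we have $\Delta(u'_j+v'_k)\le r_{jk}$. So the new pair is a dual solution. By (7), its gap is $g'=g-\Delta\ell(\kappa)$.

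From $g'\ge0$ we get $\ell(\kappa)\le8n<K$. Hence (6) applies to every pair of $\kappa$, and

$$g\le r(\kappa)\le2\Delta\ell(\kappa)+2n(\Delta-1).$$

Thus $\Delta\ell(\kappa)\ge g/2-n(\Delta-1)$, which proves the bound on $g'$. If $\Delta=1$ and $\ell(\kappa)=0$, the same inequality gives $r(\kappa)=0$. Then $\kappa$ minimizes $r$, and hence $\gamma$. □

**Theorem 1.** *An instance of (PA) with integer data in $[0,U]$ can be solved exactly by a deterministic algorithm that makes $O(\log(nU))$ calls to (DP) and spends $n\log^{O(1)}n$ further time per call. Each call has $O(n\log^3n)$ arcs, lengths of absolute value $O(n^2)$, and $F=P$.*

*Proof.* Initially the gap is $z^*\le nU^2\le8n\Delta$. Suppose that an iteration of Step 2 starts with a gap of at most $8n\Delta$. By Lemma 5, the gap is at most $5n\Delta$ after one round and at most $3.5n\Delta$ after two. The latter is less than $8n(\Delta/2)$, so the hypothesis of Lemma 5 is maintained. Step 2 performs $O(\log U)$ rounds.

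Step 3 starts with an integer gap of at most $8n$, and each round at least halves it. After $O(\log n)$ rounds the gap is zero. A round that starts with gap zero has $\ell(\kappa)=0$, because $g'\ge0$. So Step 3 stops after $O(\log n)$ rounds. Its last matching is optimal by Lemma 5, and the output is optimal by Lemma 1.

The work per round is bounded by Lemmas 3 and 4. A round changes each dual variable by $O(n^2U^2)$, so all numbers have $O(\log(nU))$ bits. □

(DP) is a minimum cost flow problem with unit capacities. The algorithm of van den Brand et al. (2023) now gives the following bound.

**Corollary 1.** *For every number of platforms, (PA) with integer data in $[0,U]$ can be solved deterministically in $n^{1+o(1)}\log U$ time.*

The factor $n^{o(1)}$ exceeds a polylogarithm only because of the flow algorithm. Any flow algorithm with running time $m\log^{O(1)}m$ yields $n\log^{O(1)}n\cdot\log U$ for (PA). The algorithm announced in arXiv:2612.21496 thus gives this bound with randomization. None of our theorems depends on that preprint.

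### 4.4 Other objectives

The proof of Theorem 1 uses little about the matching problem. It needs sorted slot times, condition (1), and nonnegative integer costs that are linear in $s_k$ on given intervals of slots. If there are $N\ge n$ such intervals in total, the bound (2) becomes $O(N\log n)$ and the networks have $O(N\log^3n)$ arcs. In Step 1, the number $U^2$ is replaced by an upper bound on the costs.

**Corollary 2.** *Suppose that all input numbers are integers of absolute value at most $U$.*

*(a) Let the cost of train $j$ in (PA) be a nonnegative, nondecreasing, piecewise linear function $f_j(q_j)$, given by its breakpoints, slopes and intercepts. Jumps are allowed. If there are $N$ pieces in total, the problem can be solved deterministically in $N^{1+o(1)}\log U$ time.*

*(b) The total weighted tardiness of $n$ unit-time jobs with release dates and nonnegative weights on identical parallel machines can be minimized deterministically in $n^{1+o(1)}\log U$ time.*

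*Proof.* (a) The proof of Lemma 1 uses only that the costs are nondecreasing. It therefore holds with $\gamma_{jk}=f_j(\max\{w_j,s_k\})$. These costs are linear on at most $N+n$ intervals of slots.

(b) Rounding all start times down preserves feasibility and does not increase the cost. Among the optimal schedules with integer start times, take one with the smallest sum of start times. In this schedule no machine is idle while a released job waits. The number of jobs started at each time is then determined by the release dates, and a sweep over the sorted release dates gives the $n$ start times $s_1\le\dots\le s_n$.

It remains to assign the jobs to these slots. A job may use the slots from its release date on. Its cost is zero on an initial interval of them and linear in $s_k$ on the rest. We apply the algorithm with $P=n$, for which (1) holds trivially. □

## 5 From Disjoint Paths to Platform Assignment

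Since (PA) concerns intervals on a line, one might hope to avoid general network algorithms. We now show that (PA) contains (DP). Each arc will be a train, and the train enters early when its arc is used. The difficulty is to keep it from entering at an intermediate time. We achieve this by choosing the weights close to the slopes of chords of a parabola.

Consider an instance of (DP) with lengths $l_e$, where $|l_e|\le W$ and $W\ge1$. Delete all nodes that lie on no path from the source to the sink, and let $m$ be the number of remaining arcs. Number the nodes $0,\dots,\nu$ in topological order. Then $0$ is the source, $\nu$ is the sink, and $\nu\le m$. Let arc $e$ have tail $t_e$ and head $v_e$, and let $\delta_v$ be the indegree of $v$. Define

$$\hat l_e=\left\lfloor\frac{m^2l_e}{v_e-t_e}\right\rfloor,\qquad M=2m^4W+1,\qquad c_e=M(t_e+v_e)-\hat l_e,\qquad L=1+m\sum_ec_e.$$

Since $|\hat l_e|\le m^2W$, we have $c_e\ge1$ and $L>m$. The station has $P=F+1$ platforms and two kinds of trains.

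- If $e$ is the $i$-th arc entering node $v$, the *arc train* $e$ has weight $c_e$, wish time $t_eL$, latest enter time $vL+i-1$ and leave time $vL+i$.
- For $v=0,\dots,\nu-1$, the *filler train* of $v$ has weight zero. Its wish time and latest enter time are $vL+\delta_v$, and its leave time is $(v+1)L$.

The intervals $(h_j,b_j)$ are pairwise disjoint, so the instance is feasible.

We call $\lfloor s_k/L\rfloor$ the *level* of slot $k$. Level $0$ has $F+1$ slots, all at time zero. A level $v$ with $0<v<\nu$ has $\delta_v+1$ slots, at times $vL,\dots,vL+\delta_v$. The last $F+1$ leave times give no slots, and $\delta_\nu\ge F$. So level $\nu$ has $\delta_\nu-F$ slots, at consecutive times starting from $\nu L$.

A matching is *clean* if every arc train $e$ gets a slot of level $t_e$ or $v_e$, and the filler train of every node $v$ gets a slot of level $v$. For a clean matching $\kappa$, let $A(\kappa)$ be the set of arcs $e$ whose train gets level $t_e$.

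**Lemma 6.** *The sets $A(\kappa)$ of the clean matchings are exactly the unions of $F$ arc-disjoint paths from $0$ to $\nu$.*

*Proof.* For a set $A$ of arcs, let $\mathrm{in}_A(v)$ and $\mathrm{out}_A(v)$ count its arcs entering and leaving $v$. If $A=A(\kappa)$, the number of trains on a level $v<\nu$ is

$$1+(\delta_v-\mathrm{in}_A(v))+\mathrm{out}_A(v).$$

Comparing with the number of slots gives $\mathrm{out}_A(0)=F$ and $\mathrm{in}_A(v)=\mathrm{out}_A(v)$ for $0<v<\nu$. As the network is acyclic, $A$ is a union of $F$ arc-disjoint paths.

Conversely, let $A$ be such a union. Hand out the slots of level $v$ in order of time. Serve first the arcs entering $v$ that are not in $A$, in their given order. Then serve the arcs of $A$ leaving $v$, and finally the filler train of $v$ if $v<\nu$. On every level the numbers of trains and slots agree. If the $i$-th arc entering $v$ is served on level $v$, its slot has time at most $vL+i-1$. An arc leaving $v$ has latest enter time at least $(v+1)L$, and the filler train gets time $vL+\delta_v$. So all pairs are admissible, and we obtain a clean matching with $A(\kappa)=A$. □

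**Lemma 7.** *Every optimal matching $\kappa$ is clean, and $A(\kappa)$ is an optimal solution of (DP).*

*Proof.* For any matching $\kappa$, let $x_j$ be the level given to train $j$, and put

$$\Gamma(\kappa)=\sum_ec_e(x_e-t_e)^+.$$

A slot of level $x$ has its time in $[xL,xL+m]$. By the choice of $L$, we get $L\,\Gamma(\kappa)\le\gamma(\kappa)<L(\Gamma(\kappa)+1)$. So an optimal matching minimizes the integer $\Gamma$.

For an arc train $e$, admissibility gives $x_e\le v_e$. Define

$$\phi_e=(t_e+v_e)(x_e-t_e)^++t_e^2-x_e^2=\begin{cases}(x_e-t_e)(v_e-x_e)&\text{if }x_e\ge t_e,\\ t_e^2-x_e^2&\text{if }x_e<t_e.\end{cases}$$

For the filler train $j$ of node $v$, admissibility gives $x_j\le v$, and we define $\phi_j=v^2-x_j^2$. All these numbers are nonnegative integers, and they all vanish exactly when $\kappa$ is clean.

Every matching uses every slot once, so the sum of $x_j^2$ over all trains does not depend on $\kappa$. Hence

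$$\Gamma(\kappa)=\text{const}+M\sum_j\phi_j-\sum_e\hat l_e(x_e-t_e)^+. \tag{8}$$

The last sum has absolute value at most $m^4W<M/2$. A clean matching exists by Lemma 6, so every minimizer of $\Gamma$ is clean.

For clean matchings, (8) becomes

$$\Gamma(\kappa)=\text{const}'+\sum_{e\in A(\kappa)}\hat l_e(v_e-t_e).$$

Each summand lies in $(m^2l_e-m,\;m^2l_e]$. If $A(\kappa)$ has total length $l$, the sum therefore lies in $(m^2(l-1),\;m^2l]$. These intervals are disjoint for different integers $l$. So a minimizer of $\Gamma$ minimizes $l$ among the clean matchings, and Lemma 6 completes the proof. □

The largest number in the construction is $O(m^8W)$. Together with Lemma 1, we have shown the following.

**Theorem 2.** *An instance of (DP) with $m$ arcs and integer lengths in $[-W,W]$ can be transformed in $O(m)$ time into an instance of (PA) with at most $2m$ trains, $F+1$ platforms and $U=O(m^8W)$. Optimal paths can be recovered from any optimal platform assignment in $O(m\log m)$ time.*

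**Corollary 3.** *Fix $\alpha\ge1$ and $\beta\ge0$, and consider polynomially bounded integer data. Then (PA) can be solved in $\tilde O(n^\alpha P^\beta)$ time if and only if (DP) can be solved in $\tilde O(m^\alpha F^\beta)$ time.*

*Proof.* The reductions of Theorems 1 and 2 keep the data polynomially bounded. They increase the size by at most a polylogarithmic factor, and they have $F=P$ and $P=F+1$, respectively. □

Minimum-weight perfect matching in a bipartite graph is a special case of (DP). So (PA) with $O(m)$ trains is at least as hard as this problem on an arbitrary bipartite graph with $m$ edges and integer weights.

## 6 A Small Linear Programming Formulation

The algorithm of Section 4 solves a sequence of problems, each depending on the previous one. We now show that a single linear program of near-linear size also suffices. It records how much of each train and each slot is assigned to a block, but not how they are paired within the block.

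Fix a block and drop the superscript $B$. Renumber its trains as $1,\dots,p$ in the order $\prec$, and its slots as $1,\dots,t$. Put $a_{p+1}=0$ and $s_{t+1}=U$. The differences $\alpha_j=a_j-a_{j+1}$ and $\sigma_k=s_{k+1}-s_k$ are integers in $[0,U]$. Let $x\in\mathbb R^p$ and $y\in\mathbb R^t$ be nonnegative vectors with equal sums, and define

$$X_0=Y_0=0,\qquad X_j=X_{j-1}+x_j,\qquad Y_k=Y_{k-1}+y_k. \tag{9}$$

The next lemma is the classical northwest corner rule in the form we need.

**Lemma 8.** *The minimum of $\sum_{j,k}\gamma_{jk}z_{jk}$ over all nonnegative matrices $z$ with row sums $x$ and column sums $y$ is*

$$\sum_j(a_jU+e_j)x_j-\sum_{j,k}\alpha_j\sigma_k\min\{X_j,Y_k\}. \tag{10}$$

*A minimizer with at most $p+t$ nonzero entries can be found in $O(p+t)$ time.*

*Proof.* By (3), we have $\gamma_{jk}=a_jU+e_j-\sum_{j'\ge j}\sum_{k'\ge k}\alpha_{j'}\sigma_{k'}$. So the cost of $z$ is given by (10) with $\min\{X_j,Y_k\}$ replaced by $Z_{jk}=\sum_{j'\le j}\sum_{k'\le k}z_{j'k'}$. Clearly $Z_{jk}\le\min\{X_j,Y_k\}$. Equality holds for all $j$ and $k$ if $z_{jk}$ is the length of $[X_{j-1},X_j]\cap[Y_{k-1},Y_k]$. The nonzero entries of this matrix are found by merging $X$ and $Y$. □

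The double sum in (10) still has $pt$ terms. We first treat the case in which all coefficients are one.

**Lemma 9.** *Let $\xi$ and $\eta$ be sequences of variables with $N$ entries in total. There are a system of $O(N\log(N+1))$ linear constraints and auxiliary variables, and a linear form $\theta$, with the following property. Whenever $\xi$ and $\eta$ are fixed to nondecreasing sequences, the maximum of $\theta$ subject to the system is $\sum_{j,k}\min\{\xi_j,\eta_k\}$.*

*Proof.* Take a comparator network of size $O(N\log(N+1))$ that merges two sorted sequences of the given lengths (Batcher, 1968). For a comparator with inputs $\tau_1,\tau_2$, introduce output variables $\tau^-,\tau^+$ and require

$$\tau^-\le\tau_1,\qquad\tau^-\le\tau_2,\qquad\tau^-+\tau^+=\tau_1+\tau_2.$$

Require also that the final output sequence $\zeta$ is nondecreasing.

For a sequence $\omega$ of length $N'$, put $S(\omega)=\sum_{i<i'}\min\{\omega_i,\omega_{i'}\}$ and $\Psi(\omega)=\sum_i(N'-i)\omega_i$. The function $S$ is symmetric, $\Psi$ is linear, and the two agree on nondecreasing sequences. Let $\theta=\Psi(\zeta)-\Psi(\xi)-\Psi(\eta)$.

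Replacing $\tau_1,\tau_2$ by $\tau^-,\tau^+$ moves the two values apart and keeps their sum. Their minimum does not increase. For any other entry $\tau$, concavity of $\min\{\cdot,\tau\}$ gives

$$\min\{\tau^-,\tau\}+\min\{\tau^+,\tau\}\le\min\{\tau_1,\tau\}+\min\{\tau_2,\tau\}.$$

So no comparator increases $S$. Writing $(\xi,\eta)$ for the concatenation, we obtain

$$\Psi(\zeta)=S(\zeta)\le S(\xi,\eta)=\Psi(\xi)+\Psi(\eta)+\sum_{j,k}\min\{\xi_j,\eta_k\}.$$

If every comparator outputs the exact minimum and maximum, all constraints hold and we have equality. □

We handle general coefficients by binary expansion. For $0\le f,f'\le\log_2U$, let $\xi$ consist of those $X_j$ for which bit $f$ of $\alpha_j$ is one. Let $\eta$ consist of those $Y_k$ for which bit $f'$ of $\sigma_k$ is one. Denote the form from Lemma 9 by $\theta^B_{ff'}$, using separate auxiliary variables for each triple $(B,f,f')$. With $B$ ranging over the blocks, the linear program reads

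$$\min\ \sum_B\Big(\sum_{j\in J_B}(a_j^BU+e_j^B)x_j^B-\sum_{f,f'}2^{f+f'}\theta^B_{ff'}\Big) \tag{11}$$

such that

$$\sum_{B:\,j\in J_B}x_j^B=1\quad\forall j\in[n],\qquad\sum_{B:\,k\in B}y_k^B=1\quad\forall k\in[n], \tag{12}$$

$$\sum_{j\in J_B}x_j^B=\sum_{k\in B}y_k^B,\qquad x^B\ge0,\quad y^B\ge0\qquad\forall B, \tag{13}$$

together with (9) and the systems of Lemma 9 for every block.

**Theorem 3.** *For integer data in $[0,U]$, this linear program has optimal value $z^*$. It has $O(n\log^2n\log^2U)$ variables, constraints and nonzero coefficients. From any optimal solution one obtains, with $O(n\log n)$ arithmetic operations, a set of $O(n\log n)$ admissible pairs that contains a matching and in which every matching is optimal.*

*Proof.* The size follows from (2) and Lemma 9, since there are $O(\log^2U)$ pairs $(f,f')$.

Fix $x$ and $y$ satisfying (12) and (13). The sequences in (9) are nondecreasing, and so are their subsequences. By Lemma 9, minimizing (11) over the auxiliary variables gives the sum of the expressions (10) over all blocks. By Lemma 8, this is the least cost of a nonnegative matrix on the admissible pairs that has row sums $x^B$ and column sums $y^B$ in every block.

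By (12), every such matrix is doubly stochastic. Conversely, the block sums of any doubly stochastic matrix on the admissible pairs satisfy (12) and (13). So the optimal value is that of the fractional assignment problem. By Birkhoff's theorem and Lemma 1, it equals $z^*$.

Given an optimal solution, apply Lemma 8 in every block. This yields an optimal doubly stochastic matrix with $O(n\log n)$ nonzero entries. Its support contains a matching by Birkhoff's theorem. By complementary slackness, all pairs in the support are tight for an optimal dual solution of the assignment problem. Hence every matching in the support is optimal. □

We do not claim that the new constraint matrix is totally unimodular. An integer solution is obtained by one unweighted matching computation on the sparse set of pairs.

## 7 Conclusion and Further Research

For integer data in $[0,U]$, the platform assignment problem can be solved in $n^{1+o(1)}\log U$ time, and it has an exact linear program of size $O(n\log^2n\log^2U)$. For polynomially bounded data, it is equivalent to the disjoint paths problem up to polylogarithmic factors. Two questions remain open here.

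The first concerns arbitrary real data. The original program has a size that does not depend on $U$, whereas our number of rounds and the size of our program grow with $\log U$. It would be interesting to know whether a number of calls to (DP) that is polylogarithmic in $n$ alone suffices.

The second concerns penalties for platform changes, which our results do not cover. Lemma 5 of Dollevoet et al. (2012) states that the platform-indexed constraints (25)–(26) of that report are totally unimodular, but this fails in general. Take three platforms and three trains $A,B,C$ with fixed intervals $(0,2)$, $(1,3)$ and $(0,3)$. Select the columns $(A,1),(C,1),(B,1),(B,2),(A,2)$, where the second entry is the platform. Select the assignment rows of $A$ and $B$, the capacity rows of platform 1 for the intervals $(0,1)$ and $(2,3)$, and the capacity row of platform 2 for $(1,2)$. The resulting submatrix is the incidence matrix of a cycle of length five, so its determinant is $\pm2$. Moreover, with arbitrary sets of preferred platforms and $P$ part of the input, it is NP-complete to decide whether every train can get a preferred platform (Arkin and Silverberg, 1987). Fast algorithms for this variant will have to exploit further structure, such as a small number of permitted changes.
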